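# Bayesian mixtures of triangular distributions when the true distribution is multifractal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weak limit of the posterior for mixtures of triangular distributions when the true distribution has self-similar singular components. With fixed weights and uniform random knots, the limit is an explicit reweighting of the true distribution by its local dimension. A Poisson prior on the number of knots is inconsistent whenever this dimension is not constant, while a geometric prior is consistent on the whole class considered. With fixed knots and suitable Dirichlet weights, the posterior converges at the Wasserstein rate $\sqrt{\log n/n}$, uniformly over all distributions on $[0,1]$.

*Key words and phrases.* Bayesian nonparametrics, inconsistency, free knots, self-similar measure, Wasserstein distance.

## 1. Introduction

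Mixtures of triangular distributions were proposed as priors by Perron and Mengersen (2001). Their posterior asymptotics were established by McVinish, Rousseau and Mengersen (2005), henceforth MRM. Take knots $0=x_0<\dots<x_k=1$, put $x_{-1}=0$ and $x_{k+1}=1$, and write $h_i$ for the triangular density on $[x_{i-1},x_{i+1}]$ which peaks at $x_i$. The mixture $p=\sum_{i=0}^kw_ih_i$ comes in two forms.

- **I.** The knots are $x_i=i/k$ and the weights are random.
- **II.** The knots are random, $w_0=w_k=1/(2k)$, and the other weights equal $1/k$.

MRM prove that both forms are consistent at continuous densities. A Type II mixture with knots at the quantiles approximates any continuous distribution function to within $O(1/k)$. MRM therefore suggest, in their discussion, that Type II is preferable when weak convergence is what matters, for instance when the true distribution $P_0$ is multifractal. They do not study the posterior in that case. In this paper we ask what it converges to.

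In general it does not converge to $P_0$. Suppose that the knots form a homogeneous Poisson process, and that $P_0$ is built from a bounded density and non-arithmetic self-similar measures, at least one of them singular. We prove that the posterior concentrates at
$$Q(dx)=\frac{P_0(dx)}{\kappa+d(x)},$$
where $d(x)$ is the local dimension of $P_0$ and $\kappa$ makes $Q$ a probability. The same constant governs the number of knots, which is asymptotic to $\kappa n/\log n$. Theorem 2.2 gives the limit for a whole range of priors on $k$, and shows that the bias cancels exactly under a geometric prior. For comparison, Theorem 2.1 shows that a Type I prior of the kind used in MRM's simulations is consistent at every distribution, at a nearly parametric rate.

The usual theory does not reach these results. The theorem of Schwartz (1965) and the Wasserstein rates of Chae, De Blasi and Walker (2021) need prior mass on Kullback–Leibler neighbourhoods of $P_0$, which here contain no density. Kleijn and van der Vaart (2006) allow misspecification but need a best approximation in the model, whereas here the expected log-likelihood is unbounded above. Fixed masses on random partitions also underlie the quantile pyramids of Hjort and Walker (2009), whose consistency theory assumes a true density. Diaconis and Freedman (1993) showed, in binary regression, that consistency can depend on the tail of the prior on the model index, and Coram and Lalley (2006) analysed uniform random knots in that setting. The closest result to Theorem 2.1 is that of Jacobs, Patel, Bhattacharya and Pati (2023). They obtain Wasserstein rates over all distributions for histograms whose number of bins is a prescribed function of $n$. Our prior does not depend on $n$, and the posterior selects $k$.

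The results are stated in Section 2, and the Type II theorem is proved in Section 3. Three lemmas are proved in the Appendix.

## 2. Asymptotic properties of the posterior distributions

The observations $Y^n=(Y_1,\dots,Y_n)$ are independent with law $P_0$, and $\mathbb P_n$ is their empirical measure. The prior is $\Pi$, its marginal on $k$ is $\pi$, and $P$ is the distribution with density $p$. We write $Pf=\int f\,dP$, and $|B|$ for the Lebesgue measure of $B$. Weak convergence is metrized by the Wasserstein distance
$$W(P,P')=\int_0^1|P[0,x]-P'[0,x]|\,dx=\sup_f|Pf-P'f|,$$
where $f$ ranges over the 1-Lipschitz functions. The letter $C$ denotes a constant which may change from line to line.

### 2.1. Type I mixtures

Assume that, for some constant $A$:

- $(k+1)^{-Ak}\le\pi(k)\le Ae^{-k/A}$ for all $k\ge1$.
- Given $k$, the weights are Dirichlet with parameters $\alpha_{k,i}\ge(k+1)^{-A}$ satisfying $\sum_i\alpha_{k,i}\le A$.

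This covers geometric and Poisson priors with the parameters $\alpha_{k,i}=4/(k+1)$ used by MRM. Since $p\le2k$, the posterior is defined for every sample.

**Theorem 2.1.** *There is a constant $C$ such that, for all $n\ge2$ and every sample in $[0,1]^n$,*
$$E^\pi[W(P,\mathbb P_n)\mid Y^n]\le C\sqrt{\log n/n}.\tag{2.1}$$
*Hence $\sup_{P_0}E_0E^\pi[W(P,P_0)\mid Y^n]=O(\sqrt{\log n/n})$, the supremum being over all Borel probabilities on $[0,1]$.*

*Proof.* Let $\mathcal M_m$ be the set of Type I mixtures with $k=m$. It consists of all continuous densities which are linear between the points $i/m$.

Take $q\in\mathcal M_m$ with $m\le2n$ and weights $w^q$. Consider the weight vectors
$$(1-1/n)w^q+(\bar w+w')/(2n),$$
where $\bar w$ is uniform and $w'$ ranges over the simplex. They fill a set of volume $(2n)^{-m}/m!$, on which the Dirichlet density is at least $e^{-Cm\log n}$ and $p\ge(1-1/n)q$. The integrated likelihood $Z$ is therefore at least $\exp(n\mathbb P_n\log q-Cm\log n)$. The densities with likelihood below $Z/n$ have posterior probability at most $1/n$. Every other $p$ satisfies
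$$\mathbb P_n\log(q/p)\le Cm\log n/n\qquad\text{for all }m\le2n,\ q\in\mathcal M_m.\tag{2.2}$$

Fix such a $p\in\mathcal M_k$, with positive weights, and a 1-Lipschitz $f$. For a multiple $m$ of $k$, let $f_m$ be the linear interpolant of $fp$ on the grid $i/m$, divided by $p$. Then $f_m(y)$ is a convex combination of the values of $f$ at the grid points adjacent to $y$, so $|f_m-f|\le1/m$. Put $v=f_{2m}-f_m-P(f_{2m}-f_m)$, so that $|v|\le3/m$. If $|t|\le m/6$, then $q=(1+tv)p$ belongs to $\mathcal M_{2m}$, and
$$\mathbb P_n\log(q/p)\ge t\,\mathbb P_nv-9t^2/m^2 .$$
Taking $t=m^2\mathbb P_nv/18$ in (2.2) gives, for $m\le n$,
$$|(\mathbb P_n-P)(f_{2m}-f_m)|\le C\sqrt{\log n/(nm)}.$$
Sum this over those $m=k,2k,4k,\dots$ which are less than $n$. The remainder is at most $2/n$, so $|(\mathbb P_n-P)(f-f_k)|\le C\sqrt{\log n/n}$.

It remains to treat $f_k=\sum_if(x_i)w_ih_i/p$. Regard weight vectors as measures on the grid and put $\tilde w_i=\mathbb P_n(w_ih_i/p)$. Then $\sup_f|(\mathbb P_n-P)f_k|=W(w,\tilde w)$. Introduce the component labels of the observations, and let $\hat w$ be their frequencies.

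Given $(k,w,Y^n)$, the labels are independent and $\hat w$ has mean $\tilde w$. Hence $EW(\hat w,\tilde w)\le1/(2\sqrt n)$. Given $k$, the labels and $Y^n$, the vector $w$ is Dirichlet with parameters $\alpha_{k,i}+n\hat w_i$. Each partial sum of $w$ then has variance at most $1/(4n)$, and its mean is within $A/n$ of the corresponding sum of $\hat w$. Hence $EW(w,\hat w)\le A/n+1/(2\sqrt n)$.

This proves (2.1). The last assertion follows from $E_0W(\mathbb P_n,P_0)\le1/(2\sqrt n)$. □

### 2.2. Type II mixtures

Write $\psi=\{x_0,\dots,x_k\}$ and $p_\psi$ for the resulting density. We assume:

- Given $k$, the interior knots are $k-1$ independent uniform variables, put in order.
- $\pi(k)>0$ for all $k$, and $-\log\pi(k)/(k\log k)\to\gamma\in[0,\infty)$.

A geometric prior has $\gamma=0$ and a Poisson prior has $\gamma=1$. By Theorem 2.7 of MRM, all these priors are weakly consistent at every continuous density.

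We now describe the true distributions. Let $I\subset[0,1]$ be a compact interval. Let $\tau_1,\dots,\tau_l$, $l\ge2$, be increasing affine maps with slopes $r_i$, such that the intervals $\tau_i(I)$ lie in $I$ and have disjoint interiors. Given positive weights $q_i$ with sum one, the *self-similar measure* $\nu$ is the probability satisfying $\nu=\sum_iq_i\,\nu\circ\tau_i^{-1}$. Its dimension, which is its local dimension at $\nu$-almost every point, is
$$d=\frac{\sum_iq_i\log q_i}{\sum_iq_i\log r_i}\in(0,1].$$
By Jensen's inequality, $d=1$ only when $q=r$, in which case $\nu$ is uniform on $I$.

We call $\nu$ *non-arithmetic* if the $\log q_i$ are not all integer multiples of one number. The weights $q=(1/3,2/3)$ have this property. With $r=q$ they give the uniform distribution, and with $r=(1/2,1/2)$ a binomial multifractal.

Let $\mu_1,\dots,\mu_J$ be mutually singular non-arithmetic self-similar measures of dimensions $d_j$. Their supports may overlap. We assume that
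$$P_0=\sum_{j=1}^Jf_j\mu_j,\qquad f_j\ge0\text{ bounded and measurable},\quad \int f_j\,d\mu_j>0,\quad\min_jd_j<1.\tag{2.3}$$
Let $d(x)=d_j$ for $\mu_j$-almost every $x$, and put $b(x)=\gamma+1/d(x)-1\ge0$. Define $Q$ and $\kappa>0$ by
$$Q(dx)=\frac{P_0(dx)}{d(x)\{1+\kappa b(x)\}},\qquad Q[0,1]=1.\tag{2.4}$$
As $\kappa$ runs from $0$ to $\infty$, the total mass decreases strictly from $P_0(1/d)>1$ to $P_0(b=0)<1$. So $\kappa$ exists and is unique.

**Theorem 2.2.** *Suppose that $P_0$ satisfies (2.3). Then for every $\eta>0$,*
$$\Pi\Big(W(P,Q)>\eta\ \text{ or }\ \Big|\frac{k\log n}{n}-\kappa\Big|>\eta\ \Big|\ Y^n\Big)\longrightarrow0$$
*in $P_0^n$-probability.*

**Corollary 2.3.** *Under (2.3), the Type II posterior is weakly consistent if and only if $\gamma=0$ or all the $d_j$ are equal.*

*Proof.* The denominator in (2.4) is $\kappa+d(x)(1-\kappa+\kappa\gamma)$. If $\gamma=0$, then $\kappa=1$ and $Q=P_0$. If $d$ is constant, then again $Q=P_0$. Conversely, if the denominator equals one for two values of $d$, then $\kappa=1$ and $\gamma=0$. □

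EXAMPLE. Let $\gamma=1$. Let $P_0$ give weight $1-m$ to a bounded density and weight $m\in(0,1)$ to a non-arithmetic self-similar measure of dimension $d<1$. Then $\kappa^2+d\kappa=m(1-d)$, and $Q$ gives the singular part the weight $\kappa/(1-d)>m$. For $q=(1/3,2/3)$ and $r=(1/9,4/9)$ we have $d=1/2$, and a true weight of $3/8$ becomes exactly $1/2$. As $d\to0$ the limiting weight tends to $\sqrt m$, so a contamination of one per cent receives nearly ten per cent.

REMARK. The limit can be guessed as follows. Give $z_jn/\log n$ knots to a component of mass $m_j$ and dimension $d_j$. Up to an additive constant, the log-likelihood is about $n(\sum_j m_jd_j^{-1}\log z_j-\log\sum_j z_j)$. Each of these knots must fall in a set of length about $n^{1-1/d_j}$, so the log prior probability is about $-n\sum_j(\gamma+1/d_j-1)z_j$. Maximizing the sum gives (2.4). A proof has to identify the log-likelihood, which has order $n\log n$, to within $o(n)$. It must also allow for the fact that the likelihood is unbounded when knots coalesce at an observation.

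## 3. Proof of Theorem 2.2

Put $N=n/\log n$. Bounds involving the data hold with probability tending to one, and terms $o(\cdot)$ are uniform over the knot sets under consideration.

### 3.1. Preliminary results

For a finite set $\xi=\{z_1<\dots<z_m\}\subset\mathbb R$, let $G_\xi$ be the continuous function which vanishes outside $(z_1,z_m)$, is linear between consecutive points, and has $G_\xi(z_i)=2/(z_{i+1}-z_{i-1})$ for $1<i<m$. With $\bar\psi=\psi\cup(-\psi)\cup(2-\psi)$, we have $\#\bar\psi\le4k$ and
$$g_\psi:=kp_\psi=G_{\bar\psi}\quad\text{on }[0,1].$$

**Lemma 3.1.** *(i) $G_\xi\le2/(z_{i+1}-z_i)$ on $[z_i,z_{i+1}]$.*

*(ii) On a closed interval, $G_\xi$ depends only on the points of $\xi$ in the interval and the two nearest points on each side.*

*(iii) If $\xi\subset\xi'$, then $G_\xi\le G_{\xi'}$.*

*Proof.* Parts (i) and (ii) follow from the definition. For (iii) it suffices to compare the two functions at the points of $\xi'$ in $(z_1,z_m)$. At a point of $\xi$, the neighbours can only move closer. At a new point in $(z_i,z_{i+1})$ we have $G_{\xi'}\ge2/(z_{i+1}-z_i)$, and (i) applies. □

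Consider one self-similar measure $\nu$. For a word $\sigma$, let $\tau_\sigma$ be the corresponding composition of maps, $q_\sigma$ and $r_\sigma$ the corresponding products, and $I_\sigma=\tau_\sigma(I)$ the *cylinder*. With $s=\min_i\log q_i/\log r_i$, every interval $B$ satisfies
$$\nu(B)\le C|B|^s.\tag{3.1}$$
Indeed, $B$ meets boundedly many of the maximal cylinders of length at most $|B|$, and $q_\sigma\le r_\sigma^s$. In particular $\nu$ has no atoms, and $\nu(I_\sigma)=q_\sigma$.

For $M\ge1$, let $\Lambda(M)$ be the set of words with $q_\sigma\le1/M$ and no proper prefix having this property. With $q_*=\min q_i$, these words satisfy $q_\sigma>q_*/M$. There are at most $M/q_*$ of them, and their lengths are at most $C\log(2M)$. Let $\phi^\nu_M$ equal $1/|I_\sigma|$ on $I_\sigma$ for $\sigma\in\Lambda(M)$, and zero elsewhere.

When the letters are drawn independently from $q$, the quantity $\log r_\sigma-d^{-1}\log q_\sigma$ is a centred random walk with bounded steps. Wald's identities give, for $1\le M'\le M$,
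$$\sum_{\sigma\in\Lambda(M)}q_\sigma(\log r_\sigma-d^{-1}\log q_\sigma)=0,\tag{3.2}$$
$$\int\Big(\log\frac{\phi^\nu_M}{\phi^\nu_{M'}}-\frac1d\log\frac M{M'}\Big)^2d\nu\le C\Big(1+\log\frac M{M'}\Big).\tag{3.3}$$
Call a cylinder of $\Lambda(M)$ *short* if $r_\sigma\le M^{-1/d}\exp\{(\log M)^{2/3}\}$. The short cylinders have total length at most $M^{1-1/d+o(1)}$. By (3.3) with $M'=1$, the others have total mass $O((\log M)^{-1/3})$.

Return to (2.3). Put $\mu=\sum_j\mu_j$, so that $P_0\le C\mu$, and take $s$ small enough for (3.1) to hold for every $\mu_j$. Write $\Lambda_j(M)$ and $\phi_{j,M}$ for the objects attached to $\mu_j$, and set $\phi=\phi_M=\max_j\phi_{j,M}$. The endpoints of all these cylinders cut their union into at most $CM$ open intervals, called *cells*. The cells carry $\mu$, and $\phi$ is constant on each. Rescaling (3.1) shows that an interval $B$ inside a cell satisfies
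$$\mu(B)\le CM^{-1}(\phi|B|)^s.\tag{3.4}$$
On the cells define $u_\xi=\log_+(G_\xi/\phi)$, and write $u_\psi$ for $\log_+(g_\psi/\phi)$.

**Lemma 3.2.** *For $t\ge0$, the set $\{u_\xi>t\}$ is a union of at most $\#\xi+CM$ intervals, and*
$$\mu(u_\xi>t)\le C(1+\#\xi/M)e^{-st},\qquad\|u_\xi\|_{L^2(\mu)}\le C\log(2+\#\xi/M).$$
*The same holds for a single self-similar measure $\nu$, with $\phi^\nu_M$ in place of $\phi$.*

*Proof.* The points of $\xi$ cut the cells into at most $\#\xi+CM$ intervals, on each of which $G_\xi/\phi$ is linear. If $u_\xi>t$ somewhere on such an interval, its length is at most $2e^{-t}/\phi$ by Lemma 3.1(i). Now (3.4) gives the tail bound, and integrating it gives the norm bound. □

Let $T=(2/s)\log\log n$, and let $M=\epsilon N$ with $\epsilon\in(0,1]$ fixed. Unions of $m$ intervals form a class of VC dimension $2m$, so the expected supremum of $|\mathbb P_n-P_0|$ over them is at most $C\sqrt{m/n}$ (Devroye and Lugosi (2001), Chapter 4). Integrating over level sets, we obtain
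$$\sup\big\{|(\mathbb P_n-P_0)(u_\xi\wedge T)|:\#\xi\le n/\sqrt{\log n}\big\}\longrightarrow0\quad\text{in probability}.\tag{3.5}$$
The next lemma controls the part of the likelihood above the level $T$.

**Lemma 3.3.** *There are disjoint intervals $U_i\ni Y_i$, each inside a cell, and numbers $\Delta_i\ge0$, all depending only on the data, such that $\sum_i\Delta_i=o(n)$ and*
$$u_\psi(Y_i)\le u_\psi(Y_i)\wedge T+\Delta_i+\log R_i .$$
*Here $R_i\ge1$ is a function of the knots in $U_i$. Under the prior, given $k$, the number of knots in each cell and the number $k_i$ in each $U_i$, the $R_i$ are independent with means at most $1+3k_i$.*

Consequently, if $a$ of the intervals $U_i$ contain at most $x$ knots in total, the product of their $R_i$ has conditional mean at most
$$(1+3x/a)^a\le e^{3x}.\tag{3.6}$$
Taking $a=n$ and $x=k$, and recalling that $p_\psi=g_\psi/k$, we see that the integrated likelihood is almost surely finite.

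The second-order behaviour of the best log-likelihood is as follows.

**Lemma 3.4.** *Let $\nu$ be a non-arithmetic self-similar measure of dimension $d$, and let $H_\nu(t)=\sup\{\nu\log G_\xi:\#\xi\le t\}$.*

*(i) As $t\to\infty$, $H_\nu(t)-d^{-1}\log t$ converges to a finite limit $c_\nu$.*

*(ii) Fix $z,\epsilon>0$. For large $n$ there is a family $\mathcal B$ of at most $zN$ intervals in $[-1,2]$ such that every finite $\xi$ meeting all of them satisfies $\nu\log G_\xi\ge d^{-1}\log(zN)+c_\nu-\epsilon$, and*
$$\sum_{B\in\mathcal B}\log_+\frac1{N|B|}\le(1/d-1)zn+o(n).$$

**Lemma 3.5.** *Let $\mathcal B$ be a family of at most $k-1$ intervals in $[-1,2]$. Given $k$, the prior probability that $\bar\psi$ meets all of them is at least $e^{-N}\prod_{B\in\mathcal B}\frac16\min(1,N|B|)$.*

Lemmas 3.3 to 3.5 are proved in the Appendix.

We need one more construction. The *template* of an interval $I'$ consists of its endpoints, its midpoint, and the two points at distance $|I'|/2$ outside it. For this set, $G=2/|I'|$ on $I'$. By continuity, scaling and Lemma 3.1(iii), there is an absolute $\eta_0\in(0,1/2)$ with the following property. Any finite set meeting the five intervals of length $\eta_0|I'|$ centred at these points has $G\ge1/|I'|$ on $I'$.

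Let $\chi_M$ be the union of the templates of the cylinders in all the $\Lambda_j(M)$, and let $\mathcal B_M$ be the family of the associated intervals. It has at most $CM$ members, each of length at least $M^{-C}$ for $M\ge2$. Any finite set meeting all of them, and in particular $\chi_M$, has $G\ge\phi_M$.

### 3.2. The number of components

**Lemma 3.6.** *For a sufficiently large constant $K$, $\Pi(N/K\le k\le KN\mid Y^n)\to1$ in probability.*

*Proof.* Take $M=N$ and $\mathcal L(\psi)=\prod_iNp_\psi(Y_i)/\phi(Y_i)$. Constants in this proof do not depend on $K$. Apply Lemma 3.5 to $\mathcal B_N$ with $k=\#\mathcal B_N+1$. Since $\pi(k)\ge e^{-Cn}$, we get
$$\int\mathcal L\,d\Pi\ge e^{-Cn}.\tag{3.7}$$

*The case $k<N/K$.* Put $\lambda=\log(N/k)\ge1$ and $v=\log_+(\phi/g_\psi)\wedge(\lambda/\min_jd_j)$. For $\mu_j$-almost every point,
$$\log\frac\phi{g_\psi}\ge\log\frac{\phi_{j,N}}{\phi_{j,k}}-\log_+\frac{g_\psi}{\phi_{j,k}}.$$
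By (3.3) and Lemma 3.2, it follows that $v\ge\lambda/d_j-V_j$, where $V_j\ge0$ and $\mu_jV_j\le C\sqrt\lambda$. Hence $P_0v\ge\beta\lambda-C\sqrt\lambda$, with $\beta=P_0(1/d)>1$.

The level sets of $v$ are unions of $O(N)$ intervals, so $\mathbb P_nv\ge P_0v-o(1)\lambda$. Also $\mathbb P_n(u_\psi\wedge T)\le C$, by (3.5) and Lemma 3.2. Since $\log(Np_\psi/\phi)\le\lambda+u_\psi-v$, Lemma 3.3 and (3.6) give
$$E^\pi[\mathcal L\mid k]\le\exp\{n[(1-\beta+o(1))\lambda+C\sqrt\lambda]\}.$$
For large $K$ this is at most $K^{-(\beta-1)n/2}$, which is negligible compared with (3.7).

*The case $k>KN$.* Let $S$ be the union of the short cylinders of the components with $d_j<1$. Then $|S|\le n^{-3c}$ for some $c>0$. Divide the observations into three groups: those drawn from components with $d_j=1$, the others which lie in $S$, and the rest. The second group has size $a\ge c_1n$ for some $c_1>0$. The third has size $a'=O_P(n(\log n)^{-1/3})$.

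An observation in the first group has a bounded density, and $\phi\ge N$ on its support. Its factor in $\mathcal L$ thus has mean at most $C$ for every $\psi$. Condition on the component labels and on the other observations. By Fubini's theorem and Markov's inequality, we may delete the first group from $\int_{k>KN}\mathcal L\,d\Pi$ at the cost of a factor $e^{Cn}$.

For the other groups we use Lemma 3.3. Apart from the $\Delta_i$, the third group contributes a conditional mean of at most
$$\{e^T(N/k)(1+3k/a')\}^{a'}\le e^{a'T+3N}=e^{o(n)}.$$

Let $X$ be the number of interior knots in $S$, which is binomial with parameters $k-1$ and $|S|$. By Lemma 3.1(ii), $g_\psi=G_\xi$ on $S$ for some $\xi$ with $\#\xi\le X+CN$. We claim that the sum of $u_\psi(Y_i)\wedge T$ over the second group is at most $Cn\log(2+X/N)$. If $\#\xi\le n/\sqrt{\log n}$, this follows from (3.5) and Lemma 3.2. Otherwise it holds because $T\le C\log(2+X/N)$. The same sum is also at most $nT$. Therefore
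$$\int_{k>KN}\mathcal L\,d\Pi\le e^{Cn}\sup_{k>KN}\Big(\frac Nk\Big)^aE^\pi\Big[\Big\{\Big(2+\frac XN\Big)^{Cn}\wedge e^{nT}\Big\}\Big(1+\frac{3X}a\Big)^a\,\Big|\,k\Big].\tag{3.8}$$

Suppose first that $k\le n^{1+c}$. The integrand is at most $e^{Cn}e^{cnX/N}=e^{Cn}n^{cX}$, and $En^{cX}\le\exp(k|S|n^c)=e^{o(n)}$. These $k$ contribute at most $e^{Cn}K^{-c_1n}$.

Suppose next that $k>n^{1+c}$, and put $\theta=(1+k|S|/a)^{-1}$. From $1+3x\le(3/\theta)e^{\theta x}$ and $Ee^{\theta X}\le e^{2\theta k|S|}$ we get $E(1+3X/a)^a\le(3e^2/\theta)^a$. These $k$ contribute at most $e^{Cn+nT}(Cn^{-c})^a$.

For large $K$, both contributions to (3.8) are negligible compared with (3.7). □

### 3.3. The allocation of the knots

Fix $K\ge\kappa+1$ as in Lemma 3.6. Take a small $\epsilon>0$ and $M=\epsilon N$. From now on, $C$ does not depend on $\epsilon$.

*Reduction to finitely many pieces.* Fix a word length. For each $j$ and each word $\omega$ of that length, write $v=(j,\omega)$ and $I_v$ for its cylinder. Let $\nu_v$ be the normalized restriction of $\mu_j$ to $I_v$, and put $m_v=\int_{I_v}f_j\,d\mu_j$. Discard the pieces with $m_v=0$. The $\nu_v$ are mutually singular non-arithmetic self-similar measures, of dimensions $d_v=d_j$.

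Put $P'=\sum_vm_v\nu_v$. Then $P'=\sum_jf_j'\mu_j$, where $f'_j\to f_j$ in $L^2(\mu_j)$ as the word length grows, by martingale convergence. By Lemma 3.2, we can therefore choose the length, independently of $n$, so that $|I_v|\le\epsilon$ for all $v$ and $|(P_0-P')u_\psi|\le\epsilon$ whenever $k\le KN$. That lemma also gives $P_0(u_\psi-T)_+=o(1)$. With (3.5) we obtain
$$|\mathbb P_n(u_\psi\wedge T)-P'u_\psi|\le2\epsilon\qquad\text{whenever }k\le KN.\tag{3.9}$$

Put $b_v=\gamma+1/d_v-1$ and $a_v=m_v/\{d_v(1+\kappa b_v)\}$. Then $Q$ is a sum of measures of masses $a_v$ carried by the $I_v$, and $\sum_va_v=1$. For positive $z_0$ and $(z_v)$ with $\sum_vz_v\le z_0$, define
$$F(z)=\sum_v\frac{m_v}{d_v}\log z_v-\log z_0-\gamma z_0-\sum_v\Big(\frac1{d_v}-1\Big)z_v.$$
Let $F^*$ be the value at $z_0=\kappa$, $z_v=\kappa a_v$, and let $h(y)=y-1-\log y$. Substituting $m_v/d_v=a_v(1+\kappa b_v)$ gives the identity
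$$F^*-F(z)=\sum_va_v\log\frac{a_v}{z_v/z_0}+\kappa\sum_va_vb_v\,h\Big(\frac{z_v}{\kappa a_v}\Big)+\gamma\Big(z_0-\sum_vz_v\Big).\tag{3.10}$$
All three terms on the right are nonnegative. We shall compare log-likelihoods with
$$L_n=n\Big\{(\mathbb P_n-P')\log\phi+\sum_vm_v(d_v^{-1}\log N+c_{\nu_v})-\log N\Big\}.$$

*Lower bound.* Take $\mathcal B_M$ together with the families of Lemma 3.4(ii) for each $\nu_v$, with $z=\kappa a_v$. Let $k=\lceil\kappa N\rceil+\#\mathcal B_M+1$, so that $k/N\le\kappa+C\epsilon\le K$. If $\bar\psi$ meets all these intervals, then $\log g_\psi=\log\phi+u_\psi$ on the cells. By (3.9) and Lemma 3.4(ii),
$$\sum_i\log p_\psi(Y_i)\ge L_n+n\Big\{\sum_v\frac{m_v}{d_v}\log(\kappa a_v)-\log\kappa-C\epsilon\Big\}.$$
By Lemma 3.5 and the assumption on $\pi$, this event has prior probability at least
$$\exp\Big[-n\Big\{\gamma\kappa+\sum_v(1/d_v-1)\kappa a_v+C\epsilon\Big\}\Big].$$
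Here the intervals of $\mathcal B_M$ account for at most $CM\log n=C\epsilon n$ in the exponent. Hence
$$\int\prod_ip_\psi(Y_i)\,d\Pi\ge\exp\{L_n+nF^*-C\epsilon n\}.\tag{3.11}$$

*Upper bound.* Given $\delta>0$, mutual singularity provides disjoint compact sets $\Gamma_v$ with $\nu_v(\Gamma_v)\ge1-\delta$. For $v=(j,\omega)$, consider the cylinders of $\Lambda_j(M)$ whose words extend $\omega$, and let $n_v$ be their number. Let $S_v\subset I_v$ be the union of those which are short and meet $\Gamma_v$. For large $n$ the $S_v$ are disjoint, and
$$\nu_v(S_v)\ge1-2\delta,\qquad|S_v|\le n^{1-1/d_v+o(1)}.$$

Let $N/K\le k\le KN$, and let $X_v$ be the number of interior knots in $S_v$. The set $\xi=\bar\psi\cup\chi_M$ has $G_\xi\ge\max(g_\psi,\phi)=\phi e^{u_\psi}$ on the cells. Form $\xi_v$ from the points of $\xi$ in $S_v$, the two nearest points of $\xi$ on each side of each cylinder of $S_v$, and the templates of all $n_v$ cylinders. Then $\#\xi_v\le X_v+t_v$, where
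$$t_v=9n_v+\#\{S_v\cap(\chi_M\cup\{0,1\})\},\qquad t_v\to\infty,\qquad\sum_vt_v\le C\epsilon N.$$
By Lemma 3.1, $G_{\xi_v}\ge G_\xi$ on $S_v$, and $G_{\xi_v}\ge\phi_{j,M}$ holds $\nu_v$-almost everywhere. Thus
$$\nu_v(\log\phi+u_\psi)\le H_{\nu_v}(X_v+t_v)+\int_{S_v^c}\log_+(G_\xi/\phi_{j,M})\,d\nu_v .$$
Lemma 3.2 bounds the last integrand in $L^2(\nu_v)$, uniformly in $n$, $\psi$ and $\delta$. By the Cauchy–Schwarz inequality, we can choose $\delta$ so that the integral is at most $\epsilon$ for every $v$.

Put $z_v=(X_v+t_v)/N$ and $z_0=(k+\sum_vt_v)/N$. Then $\sum_vz_v\le z_0$ and $\log(k/N)\ge\log z_0-C\epsilon$. Lemma 3.3, Lemma 3.4(i) and (3.9) give
$$\prod_ip_\psi(Y_i)\le\exp\Big[L_n+n\Big\{\sum_v\frac{m_v}{d_v}\log z_v-\log z_0+C\epsilon\Big\}\Big]\prod_iR_i .$$

Let $E$ be the event that $k$ and the $X_v$ take prescribed values. It is determined by $k$ and the numbers of knots in the cells. By (3.6), the mean of $\prod_i R_i$ given $E$ is therefore at most $e^{3k}=e^{o(n)}$. The multinomial coefficient in $\Pi(E)$ is $e^{o(n)}$, because $k=O(N)$ and the number of pieces is fixed. So
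$$\Pi(E)\le e^{o(n)}\pi(k)\prod_v|S_v|^{X_v}\le\exp\Big[-n\Big\{\gamma z_0+\sum_v(1/d_v-1)z_v-C\epsilon\Big\}\Big].$$
Combining these bounds with (3.11),
$$\Pi(E\mid Y^n)\le\exp[-n\{F^*-F(z)-C\epsilon\}].\tag{3.12}$$

*Conclusion.* There are only polynomially many events $E$. By (3.12) and Lemma 3.6, the posterior concentrates on the set where $F^*-F(z)\le C\epsilon$. On this set, the first term of (3.10) and Pinsker's inequality give $\sum_v|z_v/z_0-a_v|\le C\sqrt\epsilon$. Hence
$$\sum_v|X_v/k-a_v|\le C\sqrt\epsilon .$$
Under Type II weights, $P[0,x]$ is within $2/k$ of $k^{-1}$ times the number of interior knots in $[0,x]$. Since $S_v\subset I_v$ and $|I_v|\le\epsilon$, it follows that $W(P,Q)\le C\sqrt\epsilon$.

Finally, fix $j$ with $d_j<1$. Let $\bar a$ and $\bar z$ be the sums of $a_v$ and $z_v$ over its pieces. The number $\bar a>0$ does not depend on $\epsilon$. By Jensen's inequality, the second term of (3.10) gives $h(\bar z/(\kappa\bar a))\le C\epsilon$, so that $|\bar z-\kappa\bar a|\le C\sqrt\epsilon$. We also know that $|\bar z/z_0-\bar a|\le C\sqrt\epsilon$. Therefore $|k/N-\kappa|\le C\sqrt\epsilon$. As $\epsilon$ is arbitrary, Theorem 2.2 is proved. □

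## 4. Discussion

In a Type II mixture, the number of knots in a region fixes both its mass and the resolution with which it is described. At a singular distribution the likelihood keeps gaining from resolution, and gains most where the dimension is smallest. Knots are drawn to those regions and take mass with them. The prior cost of placing uniform knots in a thin set acts in the opposite direction. Theorem 2.2 shows that the two effects balance when $\gamma=0$, and that an additional penalty of order $k\log k$ destroys the balance. The approximation properties of Type II mixtures are thus not a reason to prefer them for multifractal data. Type I mixtures keep mass and resolution separate, and Theorem 2.1 needs no assumption on $P_0$.

Theorem 2.2 has some limits. It gives no rate, and it establishes consistency of the geometric prior only on the class (2.3). It excludes arithmetic measures such as the middle-third Cantor distribution, for which one expects the constant $c_\nu$ to be replaced by a periodic function of $\log t$. Uniform knots satisfy the conditions of MRM for weak consistency, but not the separation condition which they impose for strong consistency. We have not determined the limit under that condition.

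## 5. Appendix

### 5.1. Appendix 1: Proof of Lemma 3.3

Let $\delta_i$ be the distance from $Y_i$ to the nearest other observation or cell endpoint. It is almost surely positive. Put
$$\rho_i=\min\{e^{-T}/\phi(Y_i),\ \delta_i/2\},\qquad U_i=(Y_i-\rho_i,Y_i+\rho_i),\qquad\Delta_i=-T-\log\{\rho_i\phi(Y_i)\}.$$
If $\Delta_1>t\ge0$, then $Y_1$ is within $2e^{-T-t}/\phi(Y_1)$ of an end of its cell, or of another observation in that cell. By (3.4), this has probability at most $C(1+n/M)e^{-s(T+t)}$. Hence $E_0\Delta_1=O(1/\log n)$, and $\sum_i\Delta_i=o(n)$ in probability.

Let $D_i$ be the length of the component of $U_i\setminus\psi$ containing $Y_i$, and put $R_i=2\rho_i/D_i\ge1$. By Lemma 3.1(i), $g_\psi(Y_i)\le R_i/\rho_i$. So $u_\psi(Y_i)\le T+\Delta_i+\log R_i$, which implies the stated inequality.

Given the counts, the knots in the different $U_i$ are independent and uniform. If $k_i=0$, then $R_i=1$. If $\rho_i/D_i>x\ge1$, then two knots lie within $\rho_i/x$ of $Y_i$, which has probability at most $k_i^2/(2x^2)$. For $k_i\ge1$ this gives
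$$ER_i\le2\Big(k_i+\int_{k_i}^\infty\frac{k_i^2}{2x^2}\,dx\Big)=3k_i.\qquad\square$$

### 5.2. Appendix 2: Proof of Lemma 3.4

The use of a renewal inequality in part (i) is borrowed from the quantization of self-similar measures; see Pötzelberger (2004) and Graf and Luschgy (2005), and Lalley (1988) for covering numbers.

(i) Put $e(t)=H_\nu(t)-d^{-1}\log t$ for $t\ge5$. Lemma 3.2 with $M=t$, together with (3.2), gives $H_\nu(t)\le\nu\log\phi^\nu_t+C\le d^{-1}\log t+C$. So $e$ is bounded above.

Given sets $\xi_i$ of at most $q_it$ points, consider $\bigcup_i\tau_i(\xi_i)$. By scaling and Lemma 3.1(iii), $H_\nu(t)\ge\sum_iq_i\{H_\nu(q_it)-\log r_i\}$. That is,
$$e(t)\ge\sum_iq_i\,e(q_it),\qquad t\ge5/q_*.$$
The template of $I$ shows that $e$ is bounded below on $[5,5/q_*]$. By induction, it is bounded below on $[5,\infty)$.

Let $w(x)=e(\exp x)$ for $x\ge\log5$, and $w(x)=0$ otherwise. Let $X$ equal $-\log q_i$ with probability $q_i$, and put $\zeta(x)=w(x)-Ew(x-X)$. This function is bounded, vanishes on a left half-line, and is nonnegative for large $x$. Moreover $\int_{-\infty}^y\zeta=E\int_{y-X}^yw$ is bounded in $y$. So $\zeta$ is integrable.

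For $\delta>0$, let $w_\delta(x)$ and $\zeta_\delta(x)$ be the averages of $w$ and $\zeta$ over $[x,x+\delta]$. Then $\zeta_\delta$ is continuous and $\sum_m\sup_{[m,m+1]}|\zeta_\delta|<\infty$, so it is directly Riemann integrable. The function $w_\delta$ is bounded, vanishes on a left half-line, and solves $w_\delta=\zeta_\delta+Ew_\delta(\cdot-X)$. By the key renewal theorem (Feller (1971), Section XI.1), such a solution converges to $\int\zeta_\delta/EX$ when $X$ is positive and non-arithmetic.

Since $H_\nu$ is nondecreasing, for large $x$ we have
$$w_\delta(x-\delta)-\delta/d\le w(x)\le w_\delta(x)+\delta/d.$$
Hence $\limsup w-\liminf w\le2\delta/d$, and letting $\delta\to0$ proves (i).

(ii) Choose $L$ so large that $H_\nu(t-5)\ge d^{-1}\log t+c_\nu-\epsilon/3$ for all $t\ge Lq_*$. For each integer $m$ between $\lfloor Lq_*\rfloor$ and $L$, choose a set $\xi^m$ of at most $m$ points which contains the template of $I$ and satisfies $\nu\log G_{\xi^m}\ge H_\nu(m-5)-\epsilon/3$.

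There are finitely many of these sets, and each $G_{\xi^m}$ is bounded away from zero on $I$. By continuity and Lemma 3.1(iii), there is therefore an $\eta>0$ with the following property. Any finite set meeting all the intervals of length $\eta$ centred at the points of $\xi^m$ has $G\ge e^{-\epsilon/3}G_{\xi^m}$ on $I$.

Put $t=zN$. For each $\sigma\in\Lambda(t/L)$, take the images under $\tau_\sigma$ of these intervals, with $m=\lfloor tq_\sigma\rfloor$. This defines a family $\mathcal B$ of at most $t$ intervals, which lie in $[-1,2]$ for large $n$. If $\xi$ meets them all, then by (3.2),
$$\nu\log G_\xi\ge\sum_\sigma q_\sigma\{d^{-1}\log(tq_\sigma)+c_\nu-\epsilon-\log r_\sigma\}=d^{-1}\log t+c_\nu-\epsilon .$$
Finally, by (3.3) with $M'=1$,
$$\sum_{B\in\mathcal B}\log_+\frac1{N|B|}\le t\sum_\sigma q_\sigma\log_+\frac1{N\eta r_\sigma}\le t\big\{(1/d-1)\log N+O(\sqrt{\log N})\big\}.\qquad\square$$

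### 5.3. Appendix 3: Proof of Lemma 3.5

Fold $[-1,2]$ onto $[0,1]$ by reflection at $0$ and $1$. The image $B'$ of $B$ has length at least $|B|/3$, and $\bar\psi$ meets $B$ whenever $\psi$ meets $B'$. Let $\theta_m$ be the probability that $m$ independent uniform points meet every $B'$. It is nondecreasing in $m$.

Consider a Poisson process of intensity $N$ on $[0,1]$. The atoms of the partition generated by the $B'$ are hit independently, and hitting $B'$ is an increasing event in these indicators. Increasing events in independent variables are positively correlated (Harris (1960)). So the process meets every $B'$ with probability at least
$$\prod_B(1-e^{-N|B|/3})\ge\prod_B\tfrac16\min(1,N|B|).$$
When it does, some subset of at most $k-1$ of its points does too. The expected number of such subsets is $\sum_{m\le k-1}N^m\theta_m/m!\le e^N\theta_{k-1}$. Comparing the two bounds proves the lemma. □
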